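# On the distances between the dual cones associated with elementary symmetric polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

The hyperbolicity cones $K_1\supset\dots\supset K_n=\mathbb R^n_+$ of the elementary symmetric polynomials have dual cones that grow from a ray to the orthant. We ask what shape these dual cones have and how far apart they are. We measure the distance between nonnegative vectors by the angle between their coordinatewise square roots, the Hellinger angle.

Let $1\le j<k\le n-1$ and $\theta_k=\arcsin\sqrt{k/n}$. We prove that the largest neighborhood of $K_j^*$ in $\mathbb R^n_+$ contained in $K_k^*$ has radius exactly $\theta_k-\theta_j$. We also find the smallest neighborhood containing $K_k^*$. In particular, each $K_k^*$ lies between two concentric balls whose radii differ by less than $\arcsin(1/\sqrt n)$. As consequences, the volume of $K_k^*$ has a sharp threshold at $k=(1-\pi/4)n$, and the barrier bound for the extreme roots of derivatives of a real-rooted polynomial has a converse, whose optimal constant we determine.

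## 1 Introduction

Fix $n\ge3$ and give $\mathbb R^n$ the standard inner product. Write $\mathbf 1$ for the vector of ones and $\mathbf 1_S$ for the indicator vector of $S\subseteq\{1,\dots,n\}$. Squares, square roots and quotients of vectors are taken coordinatewise. Let $E_k$ be the $k$th elementary symmetric polynomial, with $E_0=1$. Its closed hyperbolicity cone and the dual cone are
$$K_k=\{x:E_1(x)\ge0,\dots,E_k(x)\ge0\},\qquad K_k^*=\{y:\langle x,y\rangle\ge0\ \ \forall x\in K_k\}.$$
Thus $\mathbb R_+\mathbf 1=K_1^*\subseteq K_2^*\subseteq\dots\subseteq K_n^*=\mathbb R^n_+$.

The cones $K_k$ are the derivative relaxations of linear programming (see [12]). Their duals also arise in estimates for elliptic equations (see [3], [4], [8]). Zinchenko [15] gave a semidefinite representation of $K_{n-1}^*$. Later Brändén [1] showed that every $K_k$ is spectrahedral, and Saunderson and Parrilo [14] gave polynomial-size semidefinite representations of every $K_k$ and $K_k^*$. These results allow one to optimize over $K_k^*$, but they say little about its shape.

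The representation in [15] suggests where to look. Eliminating its matrix variables gives
$$K_{n-1}^*=\Big\{y\ge0:\ \sqrt{y_i}\le\sum_{l\ne i}\sqrt{y_l}\ \ \forall i\Big\},\tag{1}$$
which is polyhedral in the coordinates $\sqrt y$. We therefore measure distances in these coordinates.

**Definition 1.1.** The *Hellinger* (or Bhattacharyya) *angle* between nonzero $y,y'\in\mathbb R^n_+$ is the Euclidean angle $\delta(y,y')$ between $\sqrt y$ and $\sqrt{y'}$. For a closed cone $C\subseteq\mathbb R^n_+$ and $\varphi\ge0$, put
$$N_\varphi(C)=\{0\}\cup\{y\in\mathbb R^n_+\setminus\{0\}:\ \delta(y,y')\le\varphi\text{ for some }y'\in C\setminus\{0\}\}.$$

How far apart are two of the dual cones? Let $\theta(t)=\arcsin\sqrt{t/n}$ and $\theta_k=\theta(k)$. For $1\le j<k\le n-1$ we prove (Theorems 4.2 and 4.4)
$$N_\varphi(K_j^*)\subseteq K_k^*\iff\varphi\le\theta_k-\theta_j,\qquad\quad K_k^*\subseteq N_\varphi(K_j^*)\iff\varphi\ge\psi_{j,k},$$
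where $\cos^2\psi_{j,k}$ is the largest root of $\frac{d^{n-j}}{dt^{n-j}}\big[t^{k-1}(t-1)^{n-k+1}\big]$. For consecutive cones the two radii agree within a factor of $4$. For $j=1$ they are $\theta_k-\theta_1$ and $\theta_{k-1}$, so they differ by less than $\theta_1$.

The closest earlier result concerns roots of derivatives. The barrier method bounds the extreme root of a higher derivative of a real-rooted polynomial $p$ in terms of $p/p'$. See [11, Theorem 1.4], where the bound is attributed to Marcus, and [10, Claim 5.8], which improves its constant by one. After dualization (Section 5.2) this is the inclusion $K_k^*\subseteq N_{\theta_{k-1}}(K_1^*)$, which we do not claim as new. To our knowledge the inner inclusions, and the exact outer inclusions for $j\ge2$, are new. The inner inclusion for $j=1$ gives the converse to the barrier bound.

Both main proofs reduce an extremal problem to polynomials with few distinct roots. This is a known device: see Hoeffding [5], Riener [13], and the pinching lemma of [9].

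## 2 The cones and their neighborhoods

We use the following properties of the primal cones.

**Fact 2.1** ([2], [12]; for (ii) and (iii) see [15, Proposition 3.5 and Theorem 6.1]).

(i) $K_k$ is a closed convex cone containing $\mathbb R^n_+$, with interior $\{E_1>0,\dots,E_k>0\}$. The polynomial $t\mapsto E_k(x-t\mathbf 1)$ has only real roots, and $x-t\mathbf 1\in K_k$ iff $t$ is at most the smallest root.

(ii) If $x\in K_k\setminus\mathbb R^n_+$, then $E_1(x),\dots,E_{k-1}(x)>0$.

(iii) For $k\ge2$, deleting a coordinate of $x\in K_k$ gives a vector in the cone $K_{k-1}$ of $\mathbb R^{n-1}$. Hence $\mathbf 1_S\in K_k^*$ whenever $|S|=n-k+1$.

The shorter great-circle arc between two nonnegative unit vectors stays in the orthant. Therefore
$$N_{\varphi+\varphi'}(C)=N_{\varphi'}(N_\varphi(C)).\tag{2}$$

Passing to a neighborhood of a dual cone corresponds to applying a Möbius map to the primal coordinates. For $0<\varphi<\pi/2$ and $v\in\mathbb R^n$ put
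$$m_i=\cos\varphi-v_i\sin\varphi,\qquad (T_\varphi v)_i=\frac{\sin\varphi+v_i\cos\varphi}{m_i}=\tan(\arctan v_i+\varphi).$$
We use $T_\varphi v$ only when all $m_i>0$.

**Lemma 2.2.** If $v\in K_j$ and all $m_i>0$, then $\langle T_\varphi v,y\rangle\ge0$ for every $y\in N_\varphi(K_j^*)$.

*Proof.* After scaling, $y=b^2$, where $a,b$ are nonnegative unit vectors with $a^2\in K_j^*$ and $\langle a,b\rangle\ge\cos\varphi$. Since $\langle v,a^2\rangle\ge0$, we have $\sum m_ia_i^2\le\cos\varphi$. Also $1/m_i=\cos\varphi+(T_\varphi v)_i\sin\varphi$. By the Cauchy–Schwarz inequality,
$$\cos^2\varphi\le\Big(\sum m_ia_i^2\Big)\Big(\sum b_i^2/m_i\Big)\le\cos\varphi\,\big(\cos\varphi+\sin\varphi\,\langle T_\varphi v,y\rangle\big).\qquad\square$$

## 3 Rotations of real-rooted forms

Write a real binary form of degree $n$ as $F(s,z)=\sum_{i=0}^n[F]_i\,s^{n-i}z^i$. Call it *real-rooted* if it is a product of real linear forms. The rotations
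$$(R_\varphi F)(s,z)=F(s\cos\varphi+z\sin\varphi,\ z\cos\varphi-s\sin\varphi)$$
are linear in $F$ and satisfy $R_\varphi R_\omega=R_{\varphi+\omega}$. For $F_v=\prod_i(s+v_iz)$ we have
$$[F_v]_i=E_i(v),\qquad R_\varphi F_v=\Big(\prod_i m_i\Big)F_{T_\varphi v}.\tag{3}$$
We ask how far a form with $[F]_j=0$ must be rotated before its next coefficient vanishes.

### 3.1 Forms with two distinct factors

Fix $1\le l\le n-1$ and let $w_i(\omega)=[R_\omega(s^{n-l}z^l)]_i$. For $0<\omega<\pi/2$ let
$$Q(t;\omega)={}_2F_1(-l,-t;-n;1/\sin^2\omega).$$
This is the Krawtchouk polynomial of degree $l$, orthogonal for the binomial distribution on $\{0,\dots,n\}$ with parameter $\sin^2\omega$.

**Fact 3.1.** Let $0<\omega<\pi/2$.

(i) $w_i(\omega)=(\cos\omega)^{n-l}(-\sin\omega)^l\binom ni(\tan\omega)^i\,Q(i;\omega)$.

(ii) The zeros $\kappa_1(\omega)<\dots<\kappa_l(\omega)$ of $Q$ lie in $(0,n)$. They are the eigenvalues of the symmetric tridiagonal matrix $J(\omega)$, indexed by $0,\dots,l-1$, with
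$$J_{rr}=\tfrac n2-\big(\tfrac n2-r\big)\cos2\omega,\qquad J_{r-1,r}=\tfrac12\sqrt{r(n-r+1)}\,\sin2\omega .$$

(iii) There is an integer strictly between any two zeros, and each $\kappa_r$ is strictly increasing in $\omega$.

Part (i) is the generating function, and $J$ comes from the three-term recurrence; see [7, §9.11]. The location and separation of the zeros are general properties of orthogonal polynomials, and their monotonicity is Markov's theorem; see [6, §2.2 and §7.1].

**Lemma 3.2.** Let $1\le j\le n-1$ and $0<\omega_0<\pi/2$. If $w_j(\omega_0)=0$, then $w_{j+1}(\omega)\ne0$ for $\omega_0\le\omega<\omega_0+\theta_{j+1}-\theta_j$.

*Proof.* Define $\kappa_r(\omega)$ for all real $\omega$ as the $r$th smallest eigenvalue of $J(\omega)$. The matrix has period $\pi$, and replacing $\omega$ by $-\omega$ only changes the signs of its off-diagonal entries. By Fact 3.1(ii) and continuity, its spectrum therefore lies in $[0,n]$ for all $\omega$. So for each unit vector $\xi$ there are constants $\sigma\in[0,1]$ and $\beta$ with
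$$\xi^TJ(\omega)\xi=\tfrac n2\big(1-\sigma\cos(2\omega-\beta)\big).$$
Consequently $\theta(\xi^TJ(\omega)\xi)=\frac12\arccos(\sigma\cos(2\omega-\beta))$ is $1$-Lipschitz in $\omega$. Since $\theta$ is increasing, the Courant–Fischer formula shows that each $\theta(\kappa_r(\omega))$ is $1$-Lipschitz.

By hypothesis, $\kappa_r(\omega_0)=j$ for some $r$. The matrix $J(\pi/2)$ is diagonal with integer entries, so strict monotonicity gives $\kappa_r(\pi/2)\ge j+1$. Let $\omega_1\in(\omega_0,\pi/2]$ satisfy $\kappa_r(\omega_1)=j+1$. The Lipschitz bound gives $\omega_1-\omega_0\ge\theta_{j+1}-\theta_j$.

Let $\omega_0\le\omega<\omega_1$. Then $\kappa_r(\omega)<j+1$. If $r<l$, Fact 3.1(iii) gives $\kappa_{r+1}(\omega)\ge\kappa_{r+1}(\omega_0)>j+1$. Hence $Q(j+1;\omega)\ne0$. $\square$

### 3.2 Arbitrary real-rooted forms

**Proposition 3.3.** Let $1\le j\le n-1$, and let $F$ be real-rooted with
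$$[F]_{j-1}=j+1,\qquad[F]_j=0,\qquad[F]_{j+1}=-(n-j+1).\tag{4}$$
Then $[R_\varphi F]_{j+1}<0$ for $0\le\varphi<\theta_{j+1}-\theta_j$.

*Proof.* Let $\mathcal V$ be the set of real-rooted forms satisfying (4). It is closed, and we claim that it is bounded. By Rolle's theorem,
$$\partial_z^{\,j-1}F(1,z)=(j-1)!\,(j+1)\prod_i(1+u_iz)$$
with real $u_i$. Conditions (4) fix $E_1(u)$ and $E_2(u)$, hence also $\sum u_i^2$. This bounds $[F]_i$ for $i\ge j-1$. The same argument applied to $\partial_s^{\,n-j-1}F(s,1)$ bounds $[F]_i$ for $i\le j+1$.

Fix $\varphi$ in the stated range. Among the maximizers of the linear functional $[R_\varphi F]_{j+1}$ on $\mathcal V$, take one whose coefficient vector has the largest Euclidean norm. It suffices to treat this $F$, which is not the midpoint of two distinct elements of $\mathcal V$.

Suppose $F=CG$, where $C$ is a product of three pairwise non-proportional linear factors of $F$. The space of cubic forms has dimension four, so some nonzero cubic $C_1$ satisfies
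$$[C_1G]_{j-1}=[C_1G]_j=[C_1G]_{j+1}=0.$$
For small $\varepsilon>0$ the cubics $C\pm\varepsilon C_1$ are real-rooted. Then $F\pm\varepsilon C_1G\in\mathcal V$, a contradiction.

So $F$ has at most two distinct linear factors. If it had only one, or if one of them were $s$ or $z$, its nonzero coefficients would occupy consecutive positions, contrary to (4). Hence $f(z)=F(1,z)$ is a nonzero multiple of $(1+az)^{n-l}(1+bz)^l$, with $ab\ne0$ and $1\le l\le n-1$. It satisfies
$$(1+az)(1+bz)f'(z)=\big((n-l)a+lb+nabz\big)f(z).$$
Comparing coefficients of $z^j$ and using $[F]_j=0$ gives
$$(j+1)[F]_{j+1}=ab\,(n-j+1)[F]_{j-1}.$$
By (4), $ab=-1$. After exchanging the factors if necessary, $a=\tan\omega_0$ and $b=-\cot\omega_0$ with $0<\omega_0<\pi/2$. Thus $F$ is a multiple of $R_{\omega_0}(s^{n-l}z^l)$.

By Lemma 3.2, the continuous function $t\mapsto[R_tF]_{j+1}$ has no zero on $[0,\varphi]$. It is negative at $0$, hence at $\varphi$. $\square$

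## 4 On the distances between the dual cones

### 4.1 The largest neighborhood contained in a dual cone

Conditions (4) appear when a vector of $K_{j+1}$ is rescaled so that it can be rotated back as far as possible within $K_j$.

**Proposition 4.1.** For $1\le j\le n-1$ we have $N_{\theta_{j+1}-\theta_j}(K_j^*)\subseteq K_{j+1}^*$.

*Proof.* It suffices to show that each $x\in\operatorname{int}K_{j+1}$ pairs nonnegatively with the left-hand side. We may assume that $x$ has a negative coordinate. For $\rho>0$ and $0<\varphi<\pi/2$ put $\alpha_i=\arctan(\rho x_i)-\varphi$. Call $(\rho,\varphi)$ *admissible* if all $\alpha_i>-\pi/2$ and $v=(\tan\alpha_i)_i\in K_j$. In that case
$$m_i=\cos(\alpha_i+\varphi)/\cos\alpha_i>0,\qquad T_\varphi v=\rho x.$$

Since $x\in\operatorname{int}K_j$, some pair $(1,\varphi_0)$ is admissible. Consider any admissible pair with $\varphi\ge\varphi_0$. We have $v_i\le\cot\varphi_0$ and $E_1(v)\ge0$, so $v_i\ge-M$ with $M=(n-1)\cot\varphi_0$. For an index with $x_i<0$ this says
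$$\arctan(\rho|x_i|)+\varphi\le\arctan M<\pi/2.$$
Also $\max_i v_i\ge0$, so $\rho\max_ix_i\ge\tan\varphi_0$. These pairs therefore form a compact set. Choose one with $\varphi$ maximal.

The corresponding $v$ has a negative coordinate, so $E_0(v),\dots,E_{j-1}(v)>0$ by Fact 2.1(ii). Near the chosen pair, admissibility is thus equivalent to $E_j(v)\ge0$. If $E_j(v)$ were positive for this $\varphi$ and some nearby $\rho$, we could increase $\varphi$. Hence
$$E_j(v)=0,\qquad\partial_\rho E_j(v)=0.$$
We have $\rho\,\partial_\rho v_i=v_i\cos2\varphi+(1-v_i^2)\sin\varphi\cos\varphi$, together with the identities
$$\sum_i\partial_iE_j=(n-j+1)E_{j-1},\qquad\sum_iv_i\partial_iE_j=jE_j,\qquad\sum_iv_i^2\partial_iE_j=E_1E_j-(j+1)E_{j+1}.$$
It follows that
$$(n-j+1)E_{j-1}(v)+(j+1)E_{j+1}(v)=0.$$
So a positive multiple of $F_v$ satisfies (4). On the other hand, (3) gives
$$[R_\varphi F_v]_{j+1}=\Big(\prod_i m_i\Big)E_{j+1}(\rho x)>0.$$
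Proposition 3.3 forces $\varphi\ge\theta_{j+1}-\theta_j$. By Lemma 2.2, $\rho x$ pairs nonnegatively with $N_\varphi(K_j^*)$, which completes the proof. $\square$

**Theorem 4.2.** Assume $1\le j<k\le n-1$ and $\varphi\ge0$. Then $N_\varphi(K_j^*)\subseteq K_k^*$ iff $\varphi\le\theta_k-\theta_j$.

*Proof.* Sufficiency follows from Proposition 4.1 and (2).

For necessity, let $x^{(r)}=r\mathbf 1-n\mathbf 1_{\{1\}}$. Then $E_i(x^{(r)})=\binom ni r^{i-1}(r-i)$, so $x^{(r)}\in\partial K_r$. For $0\le\omega\le\pi/2$ put
$$y(\omega)=\Big(\sin^2\omega,\ \frac{\cos^2\omega}{n-1},\ \dots,\ \frac{\cos^2\omega}{n-1}\Big).$$
Then $\delta(y(\omega),y(\omega'))=|\omega-\omega'|$ and $\langle x^{(r)},y(\omega)\rangle=r-n\sin^2\omega$.

Take a nonzero element of $K_j^*$ orthogonal to $x^{(j)}$, and average it over the permutations of the last $n-1$ coordinates. The result is a positive multiple of $y(\theta_j)$, so $y(\theta_j)\in K_j^*$. Pairing with $x^{(k)}$ shows that $y(\omega)\notin K_k^*$ for $\theta_k<\omega\le\pi/2$. This interval is nonempty because $k<n$. $\square$

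### 4.2 The smallest neighborhood containing a dual cone

Let $1\le j<k\le n$ and $|S|=n-k+1$. Let $c$ be the largest root of
$$E_j(t\mathbf 1-\mathbf 1_S)=\frac1{(n-j)!}\,\frac{d^{n-j}}{dt^{n-j}}\big[t^{k-1}(t-1)^{n-k+1}\big].$$
By Fact 2.1(i),
$$t\mathbf 1-\mathbf 1_S\in K_j\iff t\ge c.\tag{5}$$
We have $0<c<1$, because $-\mathbf 1_S\notin K_j$ and $\mathbf 1-\mathbf 1_S\in\operatorname{int}K_j$. Define $\psi_{j,k}=\arccos\sqrt c$.

**Proposition 4.3.** If $u$ has positive coordinates and $c\mathbf 1-u\in K_j$, then $\mathbf 1/u-\mathbf 1\in K_k$.

*Proof.* The set $W=\{u\ge0:c\mathbf 1-u\in K_j\}$ is compact, since $E_1(u)\le nc$ on it. Fix $1\le i\le k$ and let $g(u)$ be the coefficient of $z^i$ in
$$\prod_r\big(u_r+z(1-u_r)\big)=\sum_{r=0}^nE_r(u)(1-z)^rz^{n-r}.\tag{6}$$
For positive $u$ we have $g(u)=E_n(u)E_i(\mathbf 1/u-\mathbf 1)$. So it suffices to show $g\ge0$ on $W$.

The function $g$ is affine in $E(u)=(E_1(u),\dots,E_n(u))$. Among its minimizers on $W$, choose $u$ with $\|E(u)\|$ maximal. If all $u_r\le1$, then $g(u)\ge0$ by (6). Otherwise $v=c\mathbf 1-u$ has a negative coordinate, and $E_1(v),\dots,E_{j-1}(v)>0$.

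Suppose $u$ has two distinct positive coordinates, say $u_1$ and $u_2$. The pair $(u_1+u_2,u_1u_2)$ can then be moved slightly in any direction, keeping $u_1,u_2$ real and positive. Both $E_j(v)$ and $E(u)$ are affine in this pair, and $E(u)$ determines it. Move both ways along a line on which $E_j(v)$ is constant. This exhibits $E(u)$ as the midpoint of two distinct points of $E(W)$, contrary to the choice of $u$.

Hence $u=\sigma\mathbf 1_T$ for some set $T$ and some $\sigma>1$. If $|T|\ge n-k+1$, we may take $S\subseteq T$. Then $c\mathbf 1-\sigma\mathbf 1_S\in v+\mathbb R^n_+\subseteq K_j$, which contradicts (5). So $|T|\le n-k$. Now (6) equals $z^{n-|T|}(\sigma+z(1-\sigma))^{|T|}$, and its coefficients of degree at most $k$ are nonnegative. $\square$

**Theorem 4.4.** Assume $1\le j<k\le n$ and $\varphi\ge0$. Then $K_k^*\subseteq N_\varphi(K_j^*)$ iff $\varphi\ge\psi_{j,k}$.

*Proof.* The cone $N_{\psi_{j,k}}(K_j^*)$ is closed and $\mathbf 1\in K_k^*$. For sufficiency it is therefore enough to consider $b^2\in K_k^*$, where $b$ is a unit vector with positive coordinates.

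Maximize $\langle b,\sqrt y\rangle$ over $\{y\in K_j^*:E_1(y)=1\}$. Let the maximum be attained at $y=a^2$ with $a\ge0$, and put $\gamma=\langle a,b\rangle$. All $a_i$ are positive, since otherwise the objective would have slope $+\infty$ in the direction of $\mathbf 1/n$. First-order optimality gives $\langle b/a,y\rangle\le\gamma$ for every feasible $y$. That is,
$$\gamma\mathbf 1-b/a\in K_j^{**}=K_j.$$
Apply Proposition 4.3 to $u=(c/\gamma)\,b/a$ and pair the result with $b^2$:
$$0\le\langle\mathbf 1/u-\mathbf 1,b^2\rangle=\gamma^2/c-1.$$
Thus $\delta(a^2,b^2)=\arccos\gamma\le\psi_{j,k}$.

For necessity, recall that $\mathbf 1_S\in K_k^*$. By (5), every $y\in K_j^*$ with $E_1(y)=1$ satisfies $\sum_{i\in S}y_i\le c$. The Cauchy–Schwarz inequality then gives $\cos\delta(\mathbf 1_S,y)\le\sqrt c$. $\square$

**Corollary 4.5.** Let $1\le j\le n-2$ and $\varphi=\theta_{j+1}-\theta_j$. Then
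$$N_\varphi(K_j^*)\subseteq K_{j+1}^*\subseteq N_{4\varphi}(K_j^*).$$

*Proof.* The substitution $t=1/(1+\tau)$ shows that $\tan^2\psi_{j,j+1}$ is the smallest root of
$$\sum_i\binom ji\binom{n-j}i(-\tau)^i,$$
and that all roots of this polynomial are real and positive. Put $A=j(n-j)$. The reciprocals of the roots have sum $A$, and their squares have sum $A^2-2\binom j2\binom{n-j}2\ge A^2/2$. So the largest reciprocal is at least $A/2$, and $\psi_{j,j+1}\le\sqrt{2/A}$. Finally,
$$\varphi=\int_j^{j+1}\frac{dt}{2\sqrt{t(n-t)}}\ge\frac1{2\sqrt{2A}}.\qquad\square$$

## 5 Membership in the dual cones and the ratio functional

### 5.1 Tests by a single inequality

For nonzero $y\in\mathbb R^n_+$ and $1\le k\le n$ put
$$h(y)=\frac{(\sum_i\sqrt{y_i})^2}{\sum_iy_i}=n\cos^2\delta(y,\mathbf 1),\qquad c_k=n\cos^2(\theta_k-\theta_1)=\frac{\big(\sqrt{(n-k)(n-1)}+\sqrt k\big)^2}{n}.$$

**Corollary 5.1.** Assume $2\le k\le n-1$. For nonzero $y\in\mathbb R^n_+$,
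$$h(y)\ge c_k\ \Longrightarrow\ y\in K_k^*\ \Longrightarrow\ h(y)\ge n-k+1.$$
Neither constant can be improved.

*Proof.* Take $j=1$ in Theorems 4.2 and 4.4, and note that $\psi_{1,k}=\theta_{k-1}$. $\square$

**Corollary 5.2.** For nonzero $y\in\mathbb R^n_+$, let $k(y)=\min\{k:y\in K_k^*\}$ and $D=n-h(y)$. Then
$$D+1\le k(y)\le\big\lceil(\sqrt D+1)^2\big\rceil.$$
Moreover, for each $\varepsilon>0$ there is a constant $C$, independent of $n$, with the following property. The fraction of the volume of the standard simplex lying in $K_k^*$ is at most $\varepsilon$ if $k<(1-\frac\pi4)n-C\sqrt n$, and at least $1-\varepsilon$ if $k>(1-\frac\pi4)n+C\sqrt n$.

*Proof.* The implications of Corollary 5.1 hold trivially for $k=1$ and $k=n$. The second one gives the lower bound. Put $\delta=\delta(y,\mathbf 1)$. Since $h(y)\ge1$, we have $\delta+\theta_1\le\pi/2$. Also
$$\sqrt n\,\sin(\delta+\theta_1)\le\sqrt n\,(\sin\delta+\sin\theta_1)=\sqrt D+1.$$
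So $(\sqrt D+1)^2\le k\le n$ implies $\delta\le\theta_k-\theta_1$. Since always $k(y)\le n$, the upper bound follows.

A uniform point of the simplex is proportional to a vector of independent standard exponential variables. These have $\mathbb E\,y_i=1$ and $\mathbb E\sqrt{y_i}=\sqrt\pi/2$. By Chebyshev's inequality, $(h(y)-\pi n/4)/\sqrt n$ is bounded in probability, uniformly in $n$. It remains to note that $|k(y)-D|\le2\sqrt n+2$. $\square$

### 5.2 Derivatives of an arbitrary hyperbolic polynomial

Let $p$ be homogeneous of degree $n$ on a finite-dimensional real space, and hyperbolic with respect to $d$. This means that $p(d)\ne0$ and $p(x-td)=p(d)\prod_i(\lambda_i-t)$ with real eigenvalues $\lambda_1\le\dots\le\lambda_n$ depending on $x$. Derivatives are taken in the direction $d$.

Let $\mu_k(x)$ be the smallest root of $t\mapsto p^{(n-k)}(x-td)$. For $c>0$ put
$$B_c(x)=\sup_{t<\lambda_1}\Big\{t+c\,\frac{p(x-td)}{p'(x-td)}\Big\}.$$
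The ratio functional $p/p'$, studied in [15, §5], controls $\mu_k$ from both sides.

**Theorem 5.3.** Assume $2\le k\le n-1$. For every $x$,
$$B_{n-k+1}(x)\le\mu_k(x)\le B_{c_k}(x).$$
Both constants are optimal for $p=E_n$, $d=\mathbf 1$, and they differ by at most $2\sqrt{k(n-k)/n}$.

The left inequality is the barrier bound of [10], [11]. The right inequality is its converse.

*Proof.* The polynomial $p^{(n-k)}(x-td)$ is a nonzero constant multiple of $E_k(\lambda-t\mathbf 1)$. By Fact 2.1(i) and $K_k^{**}=K_k$,
$$\mu_k(x)=\min\{\langle\lambda,y\rangle:y\in K_k^*,\ E_1(y)=1\}.\tag{7}$$

Let $0<c<n$. The convex set $Y=\{y\ge0:\sum\sqrt{y_i}\ge\sqrt c\}$ contains $\mathbf 1/n$ in its interior. For $t<\lambda_1$, the Cauchy–Schwarz inequality and its equality case give
$$\inf_{y\in Y}\langle\lambda-t\mathbf 1,y\rangle=\frac{c}{\sum_i(\lambda_i-t)^{-1}}=c\,\frac{p(x-td)}{p'(x-td)}.$$
At $t=\lambda_1$ the infimum equals the limiting value $0$, and for $t>\lambda_1$ it is $-\infty$. Lagrangian duality for the constraint $E_1(y)=1$ therefore gives
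$$B_c(x)=\min\{\langle\lambda,y\rangle:y\ge0,\ E_1(y)=1,\ h(y)\ge c\}.\tag{8}$$
Both inequalities now follow from Corollary 5.1.

For $p=E_n$ the vector $\lambda$ is arbitrary up to order. An inequality between (7) and (8) for all $x$ is then equivalent to an inclusion between the two feasible sets, which are symmetric, compact and convex. So optimality also follows from Corollary 5.1. The last assertion follows from
$$c_k=n-k-1+\frac{2k}n+\frac2n\sqrt{k(n-k)(n-1)}.\qquad\square$$

As an illustration, take $n=4$, so that $(\theta_1,\theta_2,\theta_3)=(30^\circ,45^\circ,60^\circ)$. The quadratic cone $K_2^*$ lies between the balls of radii $15^\circ$ and $30^\circ$ about $\mathbf 1$. The cone $K_3^*$ lies between those of radii $30^\circ$ and $45^\circ$. Its inner radius can be checked from (1), since the hyperplane $b_1=b_2+b_3+b_4$ makes an angle of $30^\circ$ with $\mathbf 1$. Finally, $K_3^*$ lies between the neighborhoods of $K_2^*$ of radii $15^\circ$ and $\arctan\sqrt{2-\sqrt3}\approx27.4^\circ$.

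**Remark 5.4 (Concluding comments).** The dual Gårding cone of symmetric matrices consists of the matrices whose eigenvalue vector lies in $K_k^*$ (see [3, Lemma 3.2]). Corollary 5.1 therefore holds for nonzero positive semidefinite matrices $A$, with $h(A)=(\operatorname{tr}A^{1/2})^2/\operatorname{tr}A$.

The cones in Corollary 5.1 are also inexpensive to represent. For nonzero $y\ge0$, we have $h(y)\ge c$ iff there is $r\in\mathbb R^n$ with $r_i^2\le y_iE_1(y)$ for all $i$ and $E_1(r)\ge\sqrt c\,E_1(y)$. This takes $n$ three-dimensional second-order cones, whatever the value of $k$.

## References

[1] P. Brändén. Hyperbolicity cones of elementary symmetric polynomials are spectrahedral. *Optimization Letters*, 8:1773–1782, 2014.

[2] L. Gårding. An inequality for hyperbolic polynomials. *J. Math. Mech.*, 8:957–965, 1959.

[3] A. Guerra, B. Raiţă, and M. Schrecker. Compensation phenomena for concentration effects via nonlinear elliptic estimates. arXiv:2112.10657.

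[4] F.R. Harvey and H.B. Lawson, Jr. Duality for Gårding operators and a new inequality of GM/AM type. arXiv:2609.28773.

[5] W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 27:713–721, 1956.

[6] M.E.H. Ismail. *Classical and Quantum Orthogonal Polynomials in One Variable*. Cambridge University Press, 2005.

[7] R. Koekoek, P.A. Lesky, and R.F. Swarttouw. *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer, 2010.

[8] H.-J. Kuo and N.S. Trudinger. New maximum principles for linear elliptic equations. *Indiana Univ. Math. J.*, 56:2439–2452, 2007.

[9] A.W. Marcus, D.A. Spielman, and N. Srivastava. Finite free convolutions of polynomials. arXiv:1504.00350.

[10] A.W. Marcus, D.A. Spielman, and N. Srivastava. Interlacing families III: Sharper restricted invertibility estimates. arXiv:1712.07766.

[11] M. Ravichandran. Principal submatrices, restricted invertibility and a quantitative Gauss–Lucas theorem. arXiv:1609.04187.

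[12] J. Renegar. Hyperbolic programs, and their derivative relaxations. *Found. Comput. Math.*, 6:59–79, 2006.

[13] C. Riener. On the degree and half-degree principle for symmetric polynomials. *J. Pure Appl. Algebra*, 216:850–856, 2012.

[14] J. Saunderson and P.A. Parrilo. Polynomial-sized semidefinite representations of derivative relaxations of spectrahedral cones. *Math. Program.*, 153:309–331, 2015.

[15] Y. Zinchenko. On hyperbolicity cones associated with elementary symmetric polynomials and their dual cones. AdvOL-Report 2005/23, McMaster University, 2005.
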